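\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bQ{\mathbb{Q}}
\newcommand\bT{\mathbb{T}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\EQ{\mathbb{E}_{\mathbb{Q}}}
\newcommand\cH{\mathcal{H}}
\newcommand\cV{\mathcal{V}}
\newcommand\cK{\mathcal{K}}
\newcommand\cD{\mathcal{D}}
\newcommand\cG{\mathcal{G}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\opr[1]{\mathrm{#1}}
\newcommand\av[1]{\langle #1\rangle}

\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\begin{document}

\title[Small Balls for the Nonlinear Stochastic Heat Equation]
{Small Ball Probabilities for the Nonlinear Stochastic Heat Equation in Sobolev Spaces: A Second Phase Transition}
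\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $u$ solve $u_t=u_{xx}+\sigma(u)\dot W$ on the circle, with space-time white noise, zero initial condition, and a Lipschitz function $\sigma$ such that $\sigma(0)\neq0$. The paper studies the logarithm of the probability that the squared norm of $u$ in $L_2((0,T);H^{-\gamma})$ is at most $\eps$. For $-1/2<\gamma<2$, its exact asymptotic is that of the Gaussian equation with coefficient $\sigma(0)$. For $\gamma>2$, the coefficient of $\eps^{-1}$ is determined instead by the convex envelope of $\sigma^2$ on the largest interval around $0$ where $\sigma\neq0$. If $\gamma>2$ and $\sigma$ has zeros on both sides of $0$, then this coefficient vanishes and the true order is $\eps^{-3/4-1/(2\gamma)}$. At $\gamma=2$ the order is $\eps^{-1}$.
\end{abstract}

\maketitle

\section{Introduction}

A function with a small $L_2$ norm is small at most points. In a Sobolev space of negative order this is no longer so: the function $\sin(Nx)$ has amplitude one, while its norm in $H^{-\gamma}$ is of order $N^{-\gamma}$. The difference matters for an equation whose noise intensity depends on the values of the solution, such as
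\begin{equation}\label{SHE}
u_t=u_{xx}+\sigma(u)\dot W(t,x),\quad 0<t\le T,\ x\in\bT=\bR/2\pi\bZ,\quad u(0,x)=0,
\end{equation}
where $\dot W$ is space-time Gaussian white noise. A solution can stay in a small ball of $H^{-\gamma}$ and still take mostly those values at which the noise is weak. Does it do so, and does this change the probability of the ball?

Put
\begin{equation}\label{xi}
\xi=\int_0^T\|u(t)\|_{-\gamma}^2\,dt,\quad \gamma>-\frac12 .
\end{equation}
For additive noise, Lototsky \cite{Lot} found the exact asymptotic of $\ln\bP(\xi\le\eps)$ in the whole Sobolev scale, for general diagonalizable equations. There is a single phase transition, which in one space dimension occurs at $\gamma=1$. Above it, the rate is $\eps^{-1}$, as for a finite-dimensional diffusion. The computation in \cite{Lot}, like the $L_2$ theory surveyed in \cite{LS,NP}, depends on the spectral representation of a Gaussian quadratic form.

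The known results for multiplicative noise concern norms that control the solution pointwise. Athreya, Joseph, and Mueller \cite{AJM} proved that $\ln\bP(\sup|u|\le\delta)$ is of order $-\delta^{-6}$ if $\sigma$ is bounded, is bounded away from zero, and has a small Lipschitz constant. H\"older semi-norms are considered in \cite{FJK}, and spatially correlated noise in \cite{Chen}; see also \cite{HL} for additive correlated noise. Khoshnevisan, Kim, and Mueller \cite{KKM} identified a small ball constant at one spatial point and on a shrinking time interval. The constant depends on $\sigma$ only through its value at the center of the ball. We are not aware of an earlier result for \eqref{xi} with non-constant $\sigma$.

The objective of this paper is to study $\bP(\xi\le\eps)$ for every $\gamma>-1/2$ and every Lipschitz function $\sigma$ with $\sigma_0=|\sigma(0)|>0$. The function $\sigma$ may be unbounded and may have zeros. Let $J$ be the largest open interval that contains $0$ and no zeros of $\sigma$. Define $\sigma_*\in[0,\sigma_0]$ by
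\begin{equation}\label{env}
\sigma_*^2=\inf\big\{q\sigma^2(y)+(1-q)\sigma^2(z):\ y,z\in J,\ 0\le q\le1,\ qy+(1-q)z=0\big\},
\end{equation}
so that $\sigma_*^2$ is the value at $0$ of the convex envelope of $\sigma^2$ on $J$. With $Z_\gamma=\sum_{k\in\bZ}(1+k^2)^{-\gamma/2}$ and an explicit number $\mathfrak C_\gamma$, we prove that, as $\eps\to0$,
$$
\ln\bP(\xi\le\eps)\sim
\begin{cases}
-\mathfrak C_\gamma\,(\sigma_0^2/\eps)^{3/(1+2\gamma)},&\text{if } -\frac12<\gamma<1,\\[4pt]
-\frac1{18}T^2\sigma_0^2\,\eps^{-1}|\ln\eps|^2,&\text{if }\gamma=1,\\[4pt]
-\frac18T^2Z_\gamma^2\sigma_0^2\,\eps^{-1},&\text{if }1<\gamma<2,\\[4pt]
-\frac18T^2Z_\gamma^2\sigma_*^2\,\eps^{-1},&\text{if }\gamma>2\text{ and }\sigma_*>0.
\end{cases}
$$
Thus, whenever $\sigma_*<\sigma_0$, there is a second phase transition at $\gamma=2$, which has no Gaussian counterpart. Beyond it, the answer depends on the values of $\sigma$ far from the center of the ball. If $J$ is bounded, then $\sigma_*=0$ and the rate itself changes:
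\begin{equation}\label{anom}
-\ln\bP(\xi\le\eps)\asymp\eps^{-\frac34-\frac1{2\gamma}},\quad\gamma>2 .
\end{equation}
The precise statements are Theorems \ref{th:main} and \ref{th:zeros}. Theorem \ref{th:cond} describes the solution conditioned on $\xi\le\eps$. For example, if $\sigma(y)=1+\big||y|-1\big|$, then $|u|$ converges in measure to $0$ when $\gamma<2$ and to $1$ when $\gamma>2$. In \eqref{anom}, and at $\gamma=2$ with $\sigma_*<\sigma_0$, we obtain the order but not the constant.

Here is an informal reason for the number $2$. An oscillation of amplitude one and frequency $N$ fits into the ball if $N^{-2\gamma}\ll\eps$. Sustaining it against the Laplacian has probability about $e^{-N^4}$, which is negligible on the scale $e^{-1/\eps}$ if $N^4\ll\eps^{-1}$. The two conditions are compatible exactly when $\gamma>2$.

The proofs use the relation between relative entropy and stochastic control \cite{Fol,BD}, and convex duality for control problems in the spirit of \cite{Bis}. The appearance of a convex envelope through oscillations is classical in the calculus of variations \cite{Dac}, and the competition of two length scales behind \eqref{anom} resembles the one in \cite{Mul}.

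For positive quantities, $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants. The letters $c,C$ denote positive constants that can depend on $T,\gamma,\sigma$ and on objects that have been fixed, but not on the asymptotic parameters. We write $C_\sigma>0$ for a Lipschitz constant of $\sigma$, and $\gamma_+=\max(\gamma,0)$. The norm and the inner product in $L_2(\bT)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, the supremum norm is $|\cdot|_\infty$, and $\av f=(2\pi)^{-1}\int_\bT f\,dx$. With
$$
\varphi_0=(2\pi)^{-1/2},\quad\varphi_k=\pi^{-1/2}\cos kx,\quad\varphi_{-k}=\pi^{-1/2}\sin kx,\quad k\ge1,
$$
we set
$$
f_k=(f,\varphi_k),\qquad\lambda_k=1+k^2,\qquad\|f\|_\gamma^2=\sum_{k\in\bZ}\lambda_k^\gamma f_k^2 .
$$
Finally, $W$ is the cylindrical Brownian motion on $L_2(\bT)$ corresponding to $\dot W$, and $\{\mathcal F_t\}_{0\le t\le T}$ is its completed filtration.

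\section{Background on small ball probabilities and relative entropy}

We use de Bruijn's exponential Tauberian theorem in the following form; see \cite[Theorem 4.12.9]{BGT} and \cite[Theorem 3.5]{LS}.

\begin{theorem}\label{th:taub}
Let $\xi\ge0$ be a random variable, and let $\alpha>0$, $\beta\ge0$, $0<\tau<1$. If $\ln\bE e^{-p\xi}\sim-\alpha p^\tau(\ln p)^\beta$ as $p\to\infty$, then
$$
\ln\bP(\xi\le\eps)\sim-(1-\tau)\Big(\frac\tau\eps\Big)^{\tau/(1-\tau)}
\left(\frac{\alpha\,|\ln\eps|^\beta}{(1-\tau)^\beta}\right)^{1/(1-\tau)},\quad\eps\to0 .
$$
\end{theorem}

Two cruder implications follow from
\begin{equation}\label{cheb}
e^{-p\eps}\,\bP(\xi\le\eps)\le\bE e^{-p\xi}\le\bP(\xi\le\eps)+e^{-p\eps}
\end{equation}
with $p$ a suitable multiple of $\eps^{-2}$. If $-\ln\bE e^{-p\xi}\asymp\sqrt p$, then $-\ln\bP(\xi\le\eps)\asymp\eps^{-1}$. If $\ln\bE e^{-p\xi}=o(\sqrt p)$, then $\ln\bP(\xi\le\eps)=o(\eps^{-1})$. We also recall the Cameron--Martin formula for a standard Brownian motion $w$:
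\begin{equation}\label{CM}
\bE\exp\Big(-p\int_0^tw^2(s)\,ds\Big)=\big(\cosh(t\sqrt{2p})\big)^{-1/2}.
\end{equation}

For a probability measure $\bQ\ll\bP$ on $\mathcal F_T$, put $\cH(\bQ)=\EQ\ln(d\bQ/d\bP)$. We call a predictable $L_2(\bT)$-valued process $h$ the {\tt drift} of $\bQ$ if $\tilde W(t)=W(t)-\int_0^th\,ds$ is a cylindrical Brownian motion under $\bQ$. The next facts are standard; cf.\ \cite{Fol,BD}.

\begin{proposition}\label{prop:ent}
\begin{enumerate}
\item A predictable $h$ with $\|h\|$ bounded is the drift of a measure $\bQ$ such that $\cH(\bQ)=\frac12\EQ\int_0^T\|h\|^2dt$.
\item If $d\bQ/d\bP$ is bounded, then $\bQ$ has a drift $h$, and $\frac12\EQ\int_0^T\|h\|^2dt\le\cH(\bQ)$.
\item For every random variable $\Xi\ge0$ and every event $A$ with $\bQ(A)>0$,
\begin{equation}\label{ent}
-\ln\bE\big(e^{-\Xi}\one_A\big)\le\frac{\cH(\bQ)+\EQ(\Xi\one_A)+2}{\bQ(A)} .
\end{equation}
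\end{enumerate}
\end{proposition}

\begin{proof}
Part (1) is Girsanov's theorem. For (2), write the density martingale as $dD=(g,dW)$. Under $\bQ$ it does not reach zero, $h=g/D$ is the drift, and $\ln D_t=\int_0^t(h,d\tilde W)+\frac12\int_0^t\|h\|^2ds$. Stop when the last integral reaches $n$, take expectations, and recall that restriction to a smaller $\sigma$-algebra does not increase the entropy. For (3), Jensen's inequality gives
$$
\bE\big(e^{-\Xi}\one_A\big)\ge\bQ(A)\exp\Big(-\EQ\big((\Xi+\ln D_T)\one_A\big)/\bQ(A)\Big),
$$
and it remains to apply $x\ln x\ge-1$ to $D_T$ outside $A$ and to $\bQ(A)$.
\end{proof}

\begin{proposition}\label{prop:sup}
Let $\Lambda\ge1$, $\alpha\ge1/\Lambda$, and $m_k\ge\lambda_k/\Lambda$, $k\in\bZ$. Let $\opr B(s)$ be a predictable family of operators on $L_2(\bT)$ of norm at most $\Lambda$, and
$$
z(t,x)=\int_0^t\Big(\opr B(s)\sum_ke^{-m_k(t-s)}\varphi_k(x)\varphi_k,\ dW(s)\Big).
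$$
Assume that, for every $(t,x)$, the quadratic variation of this integral is at most $\alpha^2$. Then $z$ has a continuous version, and $\bE\sup_{[0,T]\times\bT}|z|\le C(\eta,T)\,\alpha\Lambda^\eta$ for every $\eta\in(0,1)$.
\end{proposition}

\begin{proof}
The quadratic variation of $z(t,x)-z(t',x')$ is at most
$$
C\Lambda^2\sum_k\Big(\min(|t-t'|,m_k^{-1})+m_k^{-1}\min(1,k^2|x-x'|^2)\Big)\le C\Lambda^3d^{1/2},
$$
where $d=|t-t'|+|x-x'|$. It is also at most $4\alpha^2$. By the Burkholder inequality, the $L_q$ norm of the increment is at most $C_q\alpha\min(1,\Lambda^{5/2}d^{1/4})\le C_q\alpha\Lambda^\eta d^{\eta/10}$. Kolmogorov's criterion with large $q$ gives the result.
\end{proof}

In all applications of Proposition \ref{prop:sup}, $\Lambda$ is a fixed power of $p$ or $1/\eps$. Passing from the quadratic variation to the supremum therefore loses an arbitrarily small power of that parameter.

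\section{Stochastic Heat Equation with Multiplicative Noise}

Equation \eqref{SHE} with a continuous initial condition $f$ has a unique mild solution $u^f$. It is continuous, has bounded second moments, satisfies the equation in the weak sense, and is a Markov process \cite{Walsh}. The comparison principle states that $f\le f'$ implies $u^f\le u^{f'}$ \cite{DP,Shiga}. A finite endpoint of $J$ is a constant solution, so $u^f$ takes values in the closure $\bar J$ whenever $f$ does. As before, $u=u^0$.

Replacing $u$ with $u/\sigma(0)$, we reduce every statement to the case
\begin{equation}\label{norm}
\sigma(0)=1,\qquad\sigma>0\text{ on }J .
\end{equation}
{\em We assume \eqref{norm} in all propositions and proofs of Sections 3 and 4.}

Under a measure $\bQ$ with drift $h$,
\begin{equation}\label{ctrl}
du=\big(u_{xx}+\sigma(u)h\big)dt+\sigma(u)\,d\tilde W .
\end{equation}
For $p\ge2$, put $F(p)=-\ln\bE e^{-p\xi}$ and $d\bQ_p=e^{F(p)-p\xi}d\bP$. Then
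\begin{equation}\label{gibbs}
\cH(\bQ_p)+p\,\bE_{\bQ_p}\xi=F(p).
\end{equation}
We compare $F$ with the function $S$ that gives the leading term in the Gaussian case \cite{Lot}:
$$
\mu_k=\sqrt{k^4+2p\lambda_k^{-\gamma}},\qquad r_k=\mu_k-k^2,\qquad S(p)=\frac T2\sum_{k\in\bZ}r_k .
$$
Let $\opr R$ be the operator with $\opr R\varphi_k=r_k\varphi_k$. Note that
\begin{equation}\label{ricc}
r_k^2\le r_k(\mu_k+k^2)=2p\lambda_k^{-\gamma},\qquad
T\sum_k\frac{p\lambda_k^{-\gamma}+r_k^2/2}{2\mu_k}=S(p).
\end{equation}
With $N_p=p^{1/(4+2\gamma)}$, splitting the sums at $|k|=N_p$ gives $\sum_k\mu_k^{-1}\le C/N_p$ and
\begin{equation}\label{S}
S(p)\sim
\begin{cases}
TC_\gamma(2p)^{3/(4+2\gamma)},&\text{if }-\frac12<\gamma<1,\\[2pt]
\frac16T\sqrt{2p}\,\ln p,&\text{if }\gamma=1,\\[2pt]
TZ_\gamma\sqrt{p/2},&\text{if }\gamma>1,
\end{cases}
\qquad
C_\gamma=\int_0^\infty\big(\sqrt{y^4+y^{-2\gamma}}-y^2\big)dy .
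\end{equation}
Indeed, the first line is a Riemann sum and the third follows by dominated convergence. For the second, $\sum_kr_k=\sum_{|k|\le N_p}\sqrt{2p/\lambda_k}+O(N_p^3)$.

\subsection{Upper bounds on $F$}

\begin{proposition}\label{prop:up1}
For every $\gamma>-1/2$, $F(p)\le(1+o(1))S(p)$ as $p\to\infty$.
\end{proposition}

\begin{proof}
Fix a small $\delta>0$. Let $\theta$ be the first time when $|u(t)|_\infty\ge\delta$, with $\theta=\infty$ if there is none. Let $\bQ$ have drift $h=-\one_{t<\theta}\opr Ru/\sigma(u)$. By \eqref{ctrl}, $u=z$ up to time $\theta$, where
$$
z_k(t)=\int_0^te^{-\mu_k(t-s)}\big(\one_{s<\theta}\sigma(u)\varphi_k,d\tilde W\big).
$$
The quadratic variation of $z(t,x)$ is at most $C\sum_k\mu_k^{-1}\le C/N_p$, so Proposition \ref{prop:sup} gives $\bQ(\theta>T)\to1$. Since $\EQ z_k^2\le(1+C\delta)/(2\mu_k)$, we get from \eqref{ricc}
$$
\cH(\bQ)+p\,\EQ(\xi\one_{\theta>T})\le(1+C\delta)S(p).
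$$
Apply \eqref{ent} and let $\delta\to0$.
\end{proof}

The next construction keeps $u$ close to an oscillating profile. It will be used twice. Its ingredients are:
\begin{itemize}
\item an odd integer $N=2n+1$, and the projection $\Pi$ on the span of $\varphi_k$, $|k|\le n$;
\item a function $V:\bT\to J$ with Lipschitz derivative and $\av V=0$;
\item a smooth function $\rho\ge0$ on $\bT$ with $\av\rho=1$;
\item positive numbers $t_0$, $\delta$, and $m_k$, $|k|\le n$.
\end{itemize}
With $\chi(s)=\min(\max(s,0),1)$, put
$$
v(t,x)=\chi(t/t_0)V(Nx),\qquad\omega(t,x)=1+\chi(t/t_0-1)\big(\rho(Nx)-1\big).
$$
Thus $v$ is switched on during $[0,t_0]$, and $\omega$ changes only during $[t_0,2t_0]$. We require $C_\sigma\delta\le\frac12\min\sigma(v)$. A product of two functions from the range of $\Pi$ has degree less than $N$. Hence, for every bounded $2\pi/N$-periodic function $b$,
\begin{equation}\label{per}
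\Pi(bX)=\av bX,\qquad\int_\bT bX^2dx=\av b\,\|X\|^2,\qquad\text{if }X=\Pi X .
\end{equation}
Let $\theta$ be the first time when $|u-v|_\infty\ge\delta$. Put $X=\Pi u$, $\opr MX=\sum_{|k|\le n}m_kX_k\varphi_k$, and $\tilde\sigma=\one_{t<\theta}\sigma(u)$. Let $\bQ$ be the measure with drift
\begin{equation}\label{h}
h=\frac{\one_{t<\theta}}{\sigma(u)}\Big(v_t-v_{xx}+\omega_tX-(\omega X)_{xx}-\omega\opr MX\Big);
\end{equation}
note that $\|h\|$ is bounded. We have $\Pi v=0$ and $\av\omega=1$. Therefore \eqref{ctrl} and \eqref{per} show that, up to time $\theta$, the processes $X$ and $y=u-v-\omega X$ satisfy
\begin{equation}\label{Xy}
dX=-\opr MX\,dt+\Pi\tilde\sigma\,d\tilde W,\qquad dy=y_{xx}\,dt+(1-\omega\Pi)\tilde\sigma\,d\tilde W,
\end{equation}
with zero initial conditions. We use \eqref{Xy} to define $X$ and $y$ after time $\theta$ as well. Since $\Pi(\omega\varphi_k)=\varphi_k$ for $|k|\le n$,
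\begin{equation}\label{y}
y(t,x)=\int_0^t\Big(\tilde\sigma(s)\big(\Gamma_{t-s}-\Pi(\omega(s)\Gamma_{t-s})\big),d\tilde W(s)\Big),\quad
\Gamma_s=\sum_{|k|>n}e^{-k^2s}\varphi_k(x)\varphi_k .
\end{equation}
The following three facts are immediate:
\begin{gather}
\label{c1}\sup|\omega X+y|<\delta\ \text{ implies }\ \theta>T,\\
\label{c2}\EQ\int_0^tX_k^2\,ds\le\frac1{2m_k}\,\EQ\int_0^t\|\tilde\sigma\varphi_k\|^2ds,\\
\label{c3}\xi\le\sum_{|k|\le n}\lambda_k^{-\gamma}\int_0^TX_k^2\,dt+C(|V|_\infty+\delta)^2N^{-2\gamma}\quad\text{if }\theta>T,\ \gamma>0 .
\end{gather}

\begin{proposition}\label{prop:up2}
If $\gamma>2$, then $\limsup_{p\to\infty}F(p)/\sqrt p\le TZ_\gamma\sigma_*/\sqrt2$.
\end{proposition}

\begin{proof}
Fix a smooth $V:\bT\to J$ with $\av V=0$, and put $a=\av{\sigma^2(V)}$. By \eqref{env} and mollification of two-valued functions, $a$ can be arbitrarily close to $\sigma_*^2$. Fix $\eta>0$. Take $\rho$ so close to $\sigma^2(V)/a$ that $\av{\rho^2/\sigma^2(V)}\le(1+\eta)/a$. Take $\delta$ so small that $\sigma^2(u)/\sigma^2(v)$ lies between $(1+\eta)^{-1}$ and $1+\eta$ for $t<\theta$. Since $\gamma>2$, we can choose
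$$
\frac1{4\gamma}<\nu<\min\Big(\frac18,\frac1{2\gamma+2}\Big),\qquad N\sim p^\nu,\qquad t_0=\frac1N,\qquad m_k=\sqrt{2pa}\,\lambda_k^{-\gamma/2}.
$$
The quadratic variations of $X(t,x)$ and $y(t,x)$ are at most $CN^{\gamma+1}/\sqrt p$ and $C/N$, and both decay as powers of $p$. By Proposition \ref{prop:sup} and \eqref{c1}, $\bQ(\theta>T)\to1$.

By \eqref{per} and \eqref{c2},
$$
\EQ\int_0^TX_k^2\,dt\le\frac{(1+\eta)aT+Ct_0}{2m_k},\qquad\EQ\int_0^{2t_0}X_k^2\,dt\le\frac{Ct_0}{m_k}.
$$
For $t<\theta$ we have $\|X\|\le C$, so the first four terms in \eqref{h} have squared norm $O(N^4)=o(\sqrt p)$. By \eqref{per}, the squared norm of the last term is at most $(1+\eta)^2a^{-1}\|\opr MX\|^2$ for $t\ge2t_0$, and at most $C\|\opr MX\|^2$ before that. Hence
$$
\cH(\bQ)\le(1+\eta)^3\frac T4\sum_{|k|\le n}m_k+o(\sqrt p).
$$
Next, $pa\lambda_k^{-\gamma}=m_k^2/2$ and $pN^{-2\gamma}=o(\sqrt p)$. By \eqref{c3}, $p\,\EQ(\xi\one_{\theta>T})$ satisfies the same bound as $\cH(\bQ)$. Now \eqref{ent} gives $\limsup F(p)/\sqrt p\le(1+\eta)^3TZ_\gamma\sqrt{a/2}$.
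\end{proof}

\subsection{Lower bounds on $F$}

We begin with a Gaussian approximation on a short time interval. Its relative error is uniform in the initial condition, and this is what allows $\sigma$ to be unbounded or degenerate. Let $\opr G_t$ be the heat semigroup on $\bT$, and
$$
\cV_f(t)=\int_0^t\|\sigma(\opr G_sf)\|^2ds,\qquad g_k(t)=\int_0^t\big(\sigma(\opr G_sf)\varphi_k,dW(s)\big).
$$

\begin{proposition}\label{prop:short}
There is a $t_1>0$ such that, for all continuous $f$, $t\le t_1$, $k\in\bZ$, and $b>0$,
\begin{gather}
\label{s1}\bE\int_0^t\|u^f(s)-\opr G_sf\|^2ds\le C\sqrt t\,\cV_f(t),\\
\label{s2}\bE\big(u_k^f(t)-e^{-k^2t}f_k-g_k(t)\big)^2\le C(k)\sqrt t\,\cV_f(t),\\
\label{s3}\bP\big(|(u^f(t),\varphi_0)|\le b\big)\le C\big(b\,\cV_f(t)^{-1/2}+t^{1/6}\big).
\end{gather}
The constants do not depend on $f$.
\end{proposition}

\begin{proof}
The mild form of the equation gives
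$$
\bE\|u^f(s)-\opr G_sf\|^2\le C\int_0^s(s-r)^{-1/2}\,\bE\|\sigma(u^f(r))\|^2dr .
$$
So the left-hand side $I$ of \eqref{s1} satisfies $I\le C\sqrt t\,(\cV_f(t)+I)$, which proves \eqref{s1} for small $t$. The It\^o isometry, \eqref{s1}, and $1-e^{-k^2s}\le k^2s$ give \eqref{s2}. By \eqref{s2}, the error for $k=0$ exceeds $t^{1/6}\cV_f(t)^{1/2}$ with probability at most $Ct^{1/6}$. Since $g_0(t)$ is Gaussian with variance $\cV_f(t)/(2\pi)$, we get \eqref{s3}.
\end{proof}

The convex envelope has a supporting line at the interior point $0$ of $J$: there is a $c_*\in\bR$ such that $\sigma^2(y)\ge\sigma_*^2+c_*y$ on $\bar J$. Let $\psi$ be any Lipschitz function with
\begin{equation}\label{psi}
0\le\psi(y)\le\min\big(1,\ \sigma^2(y)-\sigma_*^2-c_*y\big),\quad y\in\bar J,
\end{equation}
and define
$$
\Theta_\psi=\int_0^T\av{\psi(u(t))}\,dt,\qquad\Theta=\int_0^T\av{\min(1,u^2(t))}\,dt .
$$

\begin{proposition}\label{prop:block}
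Let $\gamma>1$, $p\to\infty$, and $\kappa_p\to\infty$. Then
\begin{align}
\label{b1}\limsup\,p^{-1/2}\ln\bE\exp\big(-p\xi+\tfrac15\sqrt p\,\Theta_\psi\big)&\le-TZ_\gamma\sigma_*/\sqrt2,\\
\label{b2}\limsup\,p^{-1/2}\ln\bE\exp\big(-p\xi-\kappa_p\sqrt p\,\Theta\big)&\le-TZ_\gamma/\sqrt2 .
\end{align}
\end{proposition}

\begin{proof}
Fix $K>2$ and $n\ge1$.

{\em Step 1: a Gaussian determinant.} Let $A(s)$, $0\le s\le K$, be an integrable family of non-negative definite matrices indexed by $|k|,|l|\le n$. Let $\cK[A]$ be the operator on $L_2((0,K);\bR^{2n+1})$ with kernel
$$
(\lambda_k\lambda_l)^{-\gamma/2}\int_0^{\min(s,s')}A_{kl}(r)\,dr,
$$
and put $\cD[A]=\frac12\ln\det(1+2\cK[A])$. A Gaussian vector $\zeta$ in this Hilbert space, with covariance $\cK[A]$ and any mean, satisfies $\bE e^{-|\zeta|^2}\le e^{-\cD[A]}$. The map $\cK$ is linear, preserves order, and is bounded from $L_1$ to the trace class. Hence $\cD$ is increasing, and Lipschitz in the $L_1$ norm. By \eqref{CM},
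\begin{equation}\label{Da}
\cD[aI]=\frac12\sum_{|k|\le n}\ln\cosh\big(K\sqrt{2a}\,\lambda_k^{-\gamma/2}\big).
\end{equation}
We claim that, for $0\le a\le1$ and $0\le B(s)\le I$,
\begin{equation}\label{gain}
\cD[aI+B]\ge\cD[aI]+\frac15\int_1^{K-1}B_{00}(r)\,dr .
\end{equation}
Let $\cK_0$ be the operator on $L_2(0,K)$ with kernel $\min(s,s')$. For $0\le z\le1$, the derivative of $\cD[aI+zB]$ in $z$ is
\begin{align*}
\mathrm{trace}\big((1+2\cK[aI+zB])^{-1}\cK[B]\big)&\ge\mathrm{trace}\big((1+4\cK[I])^{-1}\cK[B]\big)\\
&\ge\int_0^KB_{00}(r)\big((1+4\cK_0)^{-1}\one_{(r,K)},\one_{(r,K)}\big)\,dr .
\end{align*}
In the last line we used that $\cK[I]$ is block diagonal and kept the block $k=0$. For $1\le r\le K-1$, the function $e=\one_{(r,r+1)}-\one_{(r-1,r)}$ satisfies $(e,\one_{(r,K)})=1$ and $((1+4\cK_0)e,e)=2+\frac83<5$. The Cauchy--Schwarz inequality now gives \eqref{gain}.

{\em Step 2: reduction to one time interval.} For \eqref{b1}, put $\phi=-\psi/5$ and $a=\sigma_*^2$. For \eqref{b2}, put $\phi(y)=\kappa_p\min(1,y^2)$ and $a=1$. Let $\Delta'=K/\sqrt p$, $\Delta=(K+1)/\sqrt p$, and
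$$
I_p(f)=\bE\exp\Big(-\int_0^\Delta\big(p\|u^f\|_{-\gamma}^2+\sqrt p\,\av{\phi(u^f)}\big)dt\Big).
$$
The random variable under the expectation is at most $e^{K}$. We will show that
\begin{equation}\label{one}
\limsup_{p\to\infty}\ \sup_f\ \ln I_p(f)\le1-\cD[aI],
\end{equation}
where $f$ runs over continuous functions with values in $\bar J$. By the Markov property, the expectation in \eqref{b1} or \eqref{b2} is at most $e^K(\sup_fI_p(f))^{\lfloor T/\Delta\rfloor}$. So the proposition follows from \eqref{one} and \eqref{Da} by letting $K\to\infty$ and then $n\to\infty$.

To prove \eqref{one}, it is enough to consider a sequence $p\to\infty$, $f=f_p$, along which $I_p(f)$ is bounded away from zero.

{\em Step 3: Gaussian approximation.} First, $\cV_f(\Delta')=O(p^{-1/2})$. Otherwise \eqref{s3} shows that, along a subsequence, $p^{1/4}|(u^f(t),\varphi_0)|\to\infty$ in probability, uniformly in $t\in[\Delta',\Delta]$. Then $p\int_{\Delta'}^\Delta\|u^f\|_{-\gamma}^2dt\to\infty$ in probability, and $I_p(f)\to0$.

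It now follows from \eqref{s2} that $p\,\bE\int_0^{\Delta'}(u_k^f-e^{-k^2t}f_k)^2dt$ is bounded. Therefore
\begin{equation}\label{fk}
f_k=O(p^{-1/4})\quad\text{for every fixed }k,
\end{equation}
since otherwise again $I_p(f)\to0$ along a subsequence.

Write $\bar u(s)=\opr G_{s/\sqrt p}f$. For a function $b$ on $\bT$, let $[b]$ be the matrix $(b\varphi_k,\varphi_l)$, $|k|,|l|\le n$, and put $A_p(s)=[\sigma^2(\bar u(s))]$. By \eqref{s2}, the process
$$
\big(p^{1/4}\lambda_k^{-\gamma/2}u_k^f(s/\sqrt p)\big)_{|k|\le n},\quad0\le s\le K,
$$
differs from a Gaussian vector with covariance $\cK[A_p]$ by a term that tends to zero in mean square. Consequently,
\begin{equation}\label{gauss}
\bE\exp\Big(-p\int_0^\Delta\|u^f\|_{-\gamma}^2dt\Big)\le e^{-\cD[A_p]}+o(1).
\end{equation}
Also, by \eqref{s1},
\begin{equation}\label{close}
\bE\int_0^K\|u^f(s/\sqrt p)-\bar u(s)\|^2ds\to0 .
\end{equation}

{\em Step 4: the two cases.} In the case of \eqref{b1}, condition \eqref{psi} gives
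$$
A_p\ge\sigma_*^2I+[\psi(\bar u)]+c_*[\bar u].
$$
The last matrix involves only the modes $|k|\le2n$ of $\bar u$, so it tends to zero uniformly by \eqref{fk}. By \eqref{gain},
$$
\cD[A_p]\ge\cD[aI]+\frac15\int_1^{K-1}\av{\psi(\bar u(s))}\,ds-o(1).
$$
By \eqref{close}, $\sqrt p\int_0^\Delta\av{\psi(u^f)}\,dt$ exceeds the last integral by at most $3$ plus a term that tends to zero in probability. Together with \eqref{gauss}, this proves \eqref{one}.

In the case of \eqref{b2}, we must have $\int_0^K\av{\min(1,\bar u^2)}\,ds\to0$; otherwise \eqref{close} and $\kappa_p\to\infty$ force $I_p(f)\to0$ along a subsequence. Hence $[\min(1,\sigma^2(\bar u))]\to I$ in $L_1(0,K)$. This matrix is a lower bound for $A_p$, so $\cD[A_p]\ge\cD[I]-o(1)$, and \eqref{one} follows from \eqref{gauss}.
\end{proof}

The next result limits the oscillations that a measure of given entropy can produce. Because $\sigma$ can grow, the estimate has to be local.

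\begin{proposition}\label{prop:int}
Let $-1/2<\gamma\le2$ and $\ell,\kappa\in(0,1]$. Let $\bQ$ have a bounded density and drift $h$, extended by zero to $t<0$. Define the random set
$$
\cG=\Big\{(t,x)\in[0,T]\times\bT:\ \int_{t-2\ell^2}^t\int_{x-3\ell}^{x+3\ell}h^2\le\frac\kappa\ell\Big\}.
$$
Then, with $C$ independent of $\bQ,\ell,\kappa$,
\begin{align}
\label{i1}\EQ\iint_\cG u^2&\le C\big(\ell^{-2\gamma_+}\EQ\xi+\kappa+\ell\big),\\
\label{i2}\EQ\Theta&\le C\big(\ell^{-2\gamma_+}\EQ\xi+\ell^2\sqrt{\cH(\bQ)}+\ell\big).
\end{align}
\end{proposition}

\begin{proof}
Put $g=(1-\ell^2\partial_x^2)^{-1}u$. Since $\gamma\le2$, we have $\|g\|^2\le\ell^{-2\gamma_+}\|u\|_{-\gamma}^2$. Fix $(\bar t,\bar x)\in(0,T]\times\bT$, and for $1\le r\le2$ let
$$
D(r)=\{(t,x):\ t\ge0,\ \bar t-r\ell^2\le t\le\bar t,\ |x-\bar x|\le r\ell\}.
$$
Let $\theta$ be the infimum of those $t$ for which the integral of $h^2$ over the part of $D(2)$ before time $t$ exceeds $\kappa/\ell$; put $\theta=\bar t$ if there are none. Define
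$$
e(r)=\EQ\iint_{D(r)}\one_{t\le\theta}\,u^2 .
$$
This is finite because the density of $\bQ$ is bounded.

Let $1\le r<r'\le2$ and $d=(r'-r)\ell$. Take a smooth function $0\le\zeta\le1$ on $[0,\bar t]\times\bT$, equal to $1$ on $D(r)$ and to $0$ outside $D(r')$, with $|\zeta_x|^2+|\zeta_{xx}|+|\zeta_t|\le Cd^{-2}$. The Fourier coefficients of $z=\zeta u$ start from zero and satisfy
$$
dz_k=\Big(-k^2z_k+\big((\zeta_t+\zeta_{xx})u,\varphi_k\big)+2(\zeta_xu,\varphi_k')+\big(\zeta\sigma(u)h,\varphi_k\big)\Big)dt+\big(\zeta\sigma(u)\varphi_k,d\tilde W\big).
$$
The function $e^{-k^2t}$ has $L_1$ norm $k^{-2}$ and $L_2$ norm at most $|k|^{-1}$. By the definition of $\theta$,
$$
\Big(\int_0^\theta\big|(\zeta\sigma(u)h,\varphi_k)\big|\,dt\Big)^2\le\frac\kappa\ell\int_0^\theta\|\zeta\sigma(u)\|^2dt .
$$
Let $M=K/d$ with $K\ge1$. Young's convolution inequality, Bessel's inequality, the It\^o isometry, and $\sigma^2(u)\le C(1+u^2)$ give
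\begin{align*}
\EQ\int_0^\theta\sum_{|k|>M}z_k^2\,dt&\le C\big(K^{-4}+K^{-2}\big)e(r')+\frac CM\Big(\frac\kappa\ell+1\Big)\big(e(r')+\ell^3\big)\\
&\le\frac CK\,e(r')+C(\kappa+\ell)\ell^3 .
\end{align*}
For a trigonometric polynomial $P$ of degree at most $M$,
$$
(z,P)=\big(g,(1-\ell^2\partial_x^2)(\zeta P)\big),\qquad\|(1-\ell^2\partial_x^2)(\zeta P)\|\le C(M\ell)^2\|P\| .
$$
Therefore $\int_0^\theta\sum_{|k|\le M}z_k^2\,dt\le C(M\ell)^4\iint_{D(2)}g^2$. Fixing a large $K$, we obtain
$$
e(r)\le\frac1{32}\,e(r')+\frac C{(r'-r)^4}\Big(\EQ\iint_{D(2)}g^2+(\kappa+\ell)\ell^3\Big).
$$
We iterate this along $r_j=2-2^{-j}$, as is usual in elliptic regularity theory \cite{GG}. Since $e(2)<\infty$ and $\sum_j16^j32^{-j}<\infty$,
$$
e(1)\le C\Big(\EQ\iint_{D(2)}g^2+(\kappa+\ell)\ell^3\Big).
$$
Every point of $D(1)\cap\cG$ has $t\le\theta$. Cover $[0,T]\times\bT$ with $O(\ell^{-3})$ boxes $D(1)$ so that the boxes $D(2)$ have bounded overlap. Summation gives \eqref{i1}.

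By Markov's inequality and Proposition \ref{prop:ent}(2), the expected area of the complement of $\cG$ is at most $C\ell^4\cH(\bQ)/\kappa$. Taking $\kappa=\ell^2\sqrt{\cH(\bQ)}+\ell$ gives \eqref{i2}; if this number exceeds $1$, then \eqref{i2} is trivial.
\end{proof}

For $\gamma\le1$, a fixed number of modes is not enough. Instead, we test $u$ against the optimal control of the Gaussian problem, driven by the same noise.

\begin{proposition}\label{prop:dual}
If $-1/2<\gamma\le1$, then $F(p)\ge(1-o(1))S(p)$ as $p\to\infty$.
\end{proposition}

\begin{proof}
Write $N=N_p$, $S=S(p)$, $\bQ=\bQ_p$, and let $h$ be the drift of $\bQ$. By \eqref{S}, \eqref{gibbs}, and Proposition \ref{prop:up1}, for large $p$,
\begin{equation}\label{apr}
cN^3\le S\le CN^3\ln N,\qquad\EQ\Big(p\xi+\frac12\int_0^T\|h\|^2dt\Big)\le F(p)\le2S .
\end{equation}
Define the $\bQ$-Gaussian processes $y$ and $Y$ by
$$
y_k(t)=\int_0^te^{-\mu_k(t-s)}(\varphi_k,d\tilde W),\qquad Y=\opr Ry .
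$$
By \eqref{ricc},
\begin{equation}\label{Y}
\EQ\int_0^T\Big(p\|y\|_{-\gamma}^2+\frac12\|Y\|^2\Big)dt\le S,\qquad\EQ\|Y(t)\|_\gamma^2\le p\sum_k\mu_k^{-1}\le\frac{Cp}N .
\end{equation}
Apply It\^o's formula to $u_ky_k$ and sum with the summable weights $r_k$. Since $\sum_kr_k\varphi_k^2(x)=S/(\pi T)$ for all $x$,
\begin{equation}\label{ito}
\begin{split}
d(u,Y)={}&\Big(\frac{2S}T\av{\sigma(u)}-2p\sum_k\lambda_k^{-\gamma}u_ky_k+(\sigma(u)Y,h)\Big)dt\\
&+\big(\sigma(u)Y+\opr Ru,d\tilde W\big).
\end{split}
\end{equation}

We use \eqref{ito} only on time intervals where $\sigma(u)$ is close to $1$. Put
$$
\eta=\tfrac1{20}\min(1,1+2\gamma),\qquad\ell=N^{-1-6\eta},\qquad\kappa=N^{-4\eta},
$$
and divide $[0,T]$ into intervals $I_j=[t_j,t_{j+1}]$ of equal length $\Delta\sim N^{-2+\eta}$. Let $\theta_j$ be the first $t\in I_j$ such that
$$
\int_{t_j-\Delta}^t\|h\|^2ds\ge\kappa/\ell\qquad\text{or}\qquad|Y(t)|_\infty\ge N^\eta\sqrt S .
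$$
Let $A_j$ be the event that there is no such $t$; on $A_j$ put $\theta_j=\infty$. The variance of $Y(t,x)$ is at most $CS$. So \eqref{apr} and Proposition \ref{prop:sup} give
\begin{equation}\label{bad}
\Delta\sum_j\big(1-\bQ(A_j)\big)\le C\Delta S\ell/\kappa+CN^{-\eta/2}\to0 .
\end{equation}
Since $2\ell^2\le\Delta$, every point $(t,x)$ with $t\in I_j$, $t<\theta_j$, belongs to $\cG$. Moreover, $\ell^{-2\gamma_+}\EQ\xi\le CN^{-8\eta}\ln N$. Hence \eqref{i1} yields
\begin{equation}\label{good}
\begin{split}
\sum_j\EQ\int_{I_j}\one_{t<\theta_j}\|\sigma(u)-1\|^2dt&\le CN^{-4\eta},\\
\sum_j\EQ\int_{I_j}\one_{t<\theta_j}\|(\sigma(u)-1)Y\|^2dt&\le CN^{-2\eta}S .
\end{split}
\end{equation}

Fix $\delta>0$. Take a smooth $\Delta$-periodic function $0\le\zeta(t)\le1$ that vanishes at the points $t_j$, has mean at least $1-\delta$, and satisfies $|\zeta'|\le C/\Delta$. Integrate \eqref{ito} against $\zeta$ over $I_j$ and use $2ab\le a^2+b^2$. On $A_j$, the result is
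\begin{align*}
\frac{2S}T\int_{I_j}\zeta\av{\sigma(u)}\,dt\le{}&\int_{I_j}\Big(p\|u\|_{-\gamma}^2+\frac12\|h\|^2\Big)dt
+\int_{I_j}\Big(p\|y\|_{-\gamma}^2+\frac12\|\sigma(u)Y\|^2\Big)dt\\
&+\frac C\Delta\int_{I_j}|(u,Y)|\,dt+\Big|\int_{I_j}\zeta\one_{t<\theta_j}\big(\sigma(u)Y+\opr Ru,d\tilde W\big)\Big| .
\end{align*}
Multiply by $\one_{A_j}$, take $\EQ$, and sum over $j$. By \eqref{bad} and \eqref{good}, the left-hand side becomes at least $2S(1-\delta-o(1))$.

On the right, the first term gives at most $F(p)$. The second gives at most $S+o(S)$, by \eqref{Y} and \eqref{good}. By \eqref{apr} and \eqref{Y}, the third gives at most
$$
C\Delta^{-1}\sqrt{S/p}\,\sqrt{p/N}\le CN^{-\eta}S .
$$
In the fourth, $\|\opr Ru\|^2\le2p\|u\|_{-\gamma}^2$, so the expected quadratic variations add up to at most $CS$. This term therefore gives at most $C\sqrt{S/\Delta}=o(S)$. We conclude that $F(p)\ge(1-2\delta-o(1))S$.
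\end{proof}

\subsection{Small ball asymptotics}

\begin{theorem}\label{th:main}
Let $\sigma$ be Lipschitz with $\sigma_0=|\sigma(0)|>0$, let $u$ solve \eqref{SHE}, and let $\xi$ and $\sigma_*$ be given by \eqref{xi} and \eqref{env}. As $\eps\to0$,
\begin{equation}\label{sub}
\ln\bP(\xi\le\eps)\sim
\begin{cases}
\displaystyle-\mathfrak C_\gamma\,\sigma_0^{2\varpi}\eps^{-\varpi},&\text{if }-\frac12<\gamma<1,\\[6pt]
\displaystyle-\frac{T^2\sigma_0^2}{18}\,\eps^{-1}|\ln\eps|^2,&\text{if }\gamma=1,\\[8pt]
\displaystyle-\frac{T^2Z_\gamma^2\sigma_0^2}8\,\eps^{-1},&\text{if }1<\gamma<2,
\end{cases}
\end{equation}
where, with $C_\gamma$ from \eqref{S},
$$
\varpi=\frac3{1+2\gamma},\qquad\mathfrak C_\gamma=(2\varpi)^\varpi\Big(\frac{TC_\gamma}{1+\varpi}\Big)^{1+\varpi},\qquad Z_\gamma=\sum_{k\in\bZ}\lambda_k^{-\gamma/2}.
$$
If $\gamma>2$, then
\begin{equation}\label{super}
\lim_{\eps\to0}\eps\ln\bP(\xi\le\eps)=-\frac{T^2Z_\gamma^2\sigma_*^2}8 .
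\end{equation}
If $\gamma=2$, then $-\ln\bP(\xi\le\eps)\asymp\eps^{-1}$, and \eqref{super} holds provided $\sigma_*=\sigma_0$.
\end{theorem}

\begin{proof}
For $\gamma\le1$, Propositions \ref{prop:up1} and \ref{prop:dual} give $F\sim S$.

Let $1<\gamma\le2$, so that $F(p)\le C\sqrt p$ by Proposition \ref{prop:up1}. Suppose that $\bE_{\bQ_p}\Theta\to0$ along a sequence $p\to\infty$, and choose $\kappa_p\to\infty$ with $\kappa_p\bE_{\bQ_p}\Theta\to0$. By Jensen's inequality,
$$
\ln\bE e^{-p\xi-\kappa_p\sqrt p\,\Theta}\ge-F(p)-\kappa_p\sqrt p\,\bE_{\bQ_p}\Theta=-F(p)-o(\sqrt p).
$$
Then \eqref{b2} shows that, along this sequence,
\begin{equation}\label{low}
F(p)\ge(1-o(1))S(p).
\end{equation}
On the other hand, \eqref{gibbs} and \eqref{i2} with $\ell=p^{-\nu}$ give
$$
\bE_{\bQ_p}\Theta\le C\big(p^{2\gamma\nu-1}F(p)+p^{-2\nu}\sqrt{F(p)}+p^{-\nu}\big).
$$
If $\gamma<2$, take $1/8<\nu<1/(4\gamma)$. The right-hand side tends to zero, so \eqref{low} holds and $F\sim S$. Now \eqref{sub} follows from \eqref{S} and Theorem \ref{th:taub}.

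If $\gamma=2$, take $\nu=1/8$. If we had $F(p)=o(\sqrt p)$ along a sequence, then $\bE_{\bQ_p}\Theta\to0$ along it, and \eqref{low} would give a contradiction. Hence $F(p)\asymp\sqrt p$, and \eqref{cheb} applies.

Finally, \eqref{b1} with $\psi=0$ gives $\liminf F(p)/\sqrt p\ge TZ_\gamma\sigma_*/\sqrt2$. The matching upper bound is Proposition \ref{prop:up2} if $\gamma>2$, and Proposition \ref{prop:up1} if $\gamma=2$ and $\sigma_*=\sigma_0$. Relation \eqref{super} follows from Theorem \ref{th:taub} when $\sigma_*>0$, and from \eqref{cheb} when $\sigma_*=0$.
\end{proof}

The transition at $\gamma=2$ can also be seen in the sample paths.

\begin{theorem}\label{th:cond}
Under the assumptions of Theorem \ref{th:main}, the following holds as $\eps\to0$.
\begin{enumerate}
\item If $-1/2<\gamma<2$, then $\bE(\Theta\,|\,\xi\le\eps)\to0$.
\item If $\gamma>2$, then $\bE(\Theta_\psi\,|\,\xi\le\eps)\to0$ for every Lipschitz $\psi$ satisfying \eqref{psi}.
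\end{enumerate}
\end{theorem}

\begin{proof}
For (1), let $\bQ=\bP(\,\cdot\,|\,\xi\le\eps)$ and $q=\max(1,3/(1+2\gamma))$. By \eqref{sub}, $\cH(\bQ)=-\ln\bP(\xi\le\eps)\le C\eps^{-q}|\ln\eps|^2$. Since $q\gamma_+<2$, there is a $\nu>q/4$ with $2\gamma_+\nu<1$. Apply \eqref{i2} with $\ell=\eps^\nu$.

For (2), put $\alpha=TZ_\gamma\sigma_*/\sqrt2$ and fix $\eta>0$. Chebyshev's inequality and \eqref{b1}, with $\sqrt p=(\alpha+\eta)/(2\eps)$, give
$$
\limsup_{\eps\to0}\eps\ln\bP(\xi\le\eps,\ \Theta_\psi\ge5\eta)\le-(\alpha+\eta)^2/4 .
$$
By \eqref{super}, $\eps\ln\bP(\xi\le\eps)\to-\alpha^2/4$. It remains to note that $\Theta_\psi\le T$.
\end{proof}

For example, $\gamma=0$ gives, for every Lipschitz $\sigma$ with $\sigma(0)\ne0$,
$$
\ln\bP\Big(\int_0^T\!\!\int_\bT u^2\,dx\,dt\le\eps\Big)\sim-\frac{27}{32}\,C_0^4T^4\sigma_0^6\,\eps^{-3}.
$$
If $\sigma^2$ is convex, then $\sigma_*=\sigma_0$ and there is no second transition. This covers $\sigma(y)=1+y$, that is, the parabolic Anderson model started from $1$, with the ball centered at $1$. If $\sigma$ is bounded and has no zeros, then the convex envelope is constant and $\sigma_*=\inf_\bR|\sigma|$. For $\sigma(y)=1+\big||y|-1\big|$ we have $\sigma_0=2$ and $\sigma_*=1$, and Theorem \ref{th:cond}(2) applies with $\psi(y)=\min\big(1,\big||y|-1\big|\big)$.

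To compare \eqref{sub} with the formulas in \cite{Lot} for the interval, note that every non-zero frequency on the circle appears twice. In addition, the arXiv version of \cite{Lot} states Theorem \ref{th:taub} without the factor $(1-\tau)^\beta$; restoring it multiplies the constant at $\gamma=1$ by four.

\section{Noise Coefficient with Two Zeros}

In this section $J$ is bounded, as for $\sigma(y)=\cos y$ or $\sigma(y)=\max(1-y^2,0)$. Then $u$ and $\sigma(u)$ are bounded and $\sigma_*=0$, so \eqref{super} does not give the rate.

The following heuristic guides the proof. To fit into the ball, the solution alternates $N\approx\eps^{-1/(2\gamma)}$ times between the endpoints of $J$. Suppose that the transition layers occupy a fraction $a$ of the circle. Keeping them that thin costs $N^4a^{-3}$, and suppressing the noise that they emit costs $a/\eps$. The two costs are equal when $a=N\eps^{1/4}$. We first construct a suitable profile, and then prove an inequality which shows that no profile does better.

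\begin{proposition}\label{prop:prof}
Let $J$ be bounded. For every sufficiently small $a>0$ there is a function $V:\bT\to J$ with Lipschitz derivative such that $\av V=0$, $V(0)=0$, and
\begin{equation}\label{prof}
|V'|\le\frac Ca,\qquad\sigma^2(V)\ge a,\qquad\av{\sigma^2(V)}\le Ca,\qquad\Big\langle\frac{(V'')^2}{\sigma^2(V)}\Big\rangle\le\frac C{a^3}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Psi'=\sigma^2(\Psi)-a$ on $\bR$, $\Psi(0)=0$. Then $\Psi$ takes values in $J$, and
$$
0<\Psi'\le\sigma^2(\Psi)\le C,\qquad\int_\bR\Psi'\le|J|,\qquad|\Psi''|\le2C_\sigma\sigma(\Psi)\Psi',\qquad|\Psi(\pm1)|\ge c .
$$
If $(b,x)$ is uniformly distributed on $[1,2]\times\bT$, then $b\sin x$ has a bounded density. By averaging, there is a $b\in[1,2]$ such that
$$
\int_\bT\Psi'(a^{-1}b\sin x)\,dx+\Psi'(b/a)+\Psi'(-b/a)\le Ca .
$$
The function $V_0(x)=\Psi(a^{-1}b\sin x)$ satisfies $\sigma^2(V_0)=a+\Psi'$ and $(V_0'')^2/\sigma^2(V_0)\le Ca^{-4}\Psi'$, where $\Psi'$ is evaluated at $a^{-1}b\sin x$. So $V_0$ satisfies \eqref{prof}.

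To make the mean zero, cut the graph of $V_0$ at its maximum or at its minimum and insert a horizontal segment. The required length is bounded, because $|\Psi(\pm b/a)|\ge c$. The derivative remains Lipschitz, and $\sigma^2\le Ca$ on the segment. Rescale the period to $2\pi$.
\end{proof}

The next inequality combines the Modica--Mortola device \cite{MM} with an interpolation of the type used by Kohn and Otto \cite{KO}.

\begin{proposition}\label{prop:interp}
Let $J$ be bounded and $\gamma>0$. For every smooth $U:\bT\to\bar J$ and every $\ell\in(0,1]$,
$$
1\le C\Big(\|\sigma(U)\|^2+\ell^{-\gamma}\|U\|_{-\gamma}+\ell\,\|\sigma(U)\|^{3/2}\|U''\|^{1/2}\Big).
$$
\end{proposition}

\begin{proof}
Put $\Phi(y)=\int_0^y\sigma^{3/2}(z)\,dz$ and $g=\Phi(U)$. The continuous function $\sigma^2(y)+y\Phi(y)$ is positive on $\bar J$, so $c\le\|\sigma(U)\|^2+(U,g)$. Since $U$ and $g$ are bounded,
$$
(U,g)=(U,\opr G_{\ell^2}g)+(U,g-\opr G_{\ell^2}g)\le C\ell^{-\gamma}\|U\|_{-\gamma}+C\ell\|g'\|_{L_1}.
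$$
By H\"older's inequality, $\|g'\|_{L_1}\le\|\sigma(U)\|^{3/2}\|U'\|_{L_4}$. Finally, $\int(U')^4=-3\int U(U')^2U''$ implies $\|U'\|_{L_4}^2\le C\|U''\|$.
\end{proof}

\begin{theorem}\label{th:zeros}
Let $\sigma$ be Lipschitz with $\sigma(0)\ne0$, and assume that $\sigma$ has a positive zero and a negative zero. If $\gamma>2$, then the solution of \eqref{SHE} satisfies
$$
-\ln\bP\Big(\int_0^T\|u(t)\|_{-\gamma}^2\,dt\le\eps\Big)\asymp\eps^{-\frac34-\frac1{2\gamma}},\quad\eps\to0 .
$$
\end{theorem}

\begin{proof}
{\em Lower bound on the probability.} Take an odd $N\sim\eps^{-1/(2\gamma)}$ and put
$$
a=N\eps^{1/4},\qquad L=\frac a\eps=\frac{N^4}{a^3},\qquad t_0=\frac{a^2}{N^2},\qquad m_k=\frac L{\lambda_k},\qquad\delta=\frac{\sqrt a}{2C_\sigma}.
$$
Since $\gamma>2$, we have $a\to0$. Let $V$ be from Proposition \ref{prop:prof}. Then $\sigma(V(x))\ge1/2$ for $|x|\le ca$. Choose $\rho$ supported in this interval, with $|\rho^{(j)}|\le Ca^{-1-j}$ for $j\le2$. Let $\bQ$ be the measure with drift \eqref{h}.

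The range of $v$ is contained in the range of $V$. Hence $\sigma(v)\ge\sqrt a$, and $\frac12\le\sigma(u)/\sigma(v)\le\frac32$ for $t<\theta$. Since $\omega=1$ for $t\le t_0$ and $v=V(N\cdot)$ for $t\ge t_0$, we also have
\begin{equation}\label{om}
a\rho\le C\sigma^2(V),\qquad\Big\langle\frac{\omega_t^2}{\sigma^2(v)}\Big\rangle\le\frac C{at_0^2},\qquad
\Big\langle\frac{(\partial_x^j\omega)^2}{\sigma^2(v)}\Big\rangle\le\frac Ca\Big(\frac Na\Big)^{2j},\quad j=0,1,2 .
\end{equation}
By \eqref{per}, \eqref{c2}, and $t_0\le a$,
\begin{equation}\label{Xk}
\EQ\int_0^TX_k^2\,dt\le\frac{Ca}{m_k}=C\eps\lambda_k .
\end{equation}

We first show that $\bQ(\theta>T)\to1$. The quadratic variation of $X(t,x)$ is at most $C\sum_{|k|\le n}m_k^{-1}\le Ca^3/N$, and $|\omega|\le C/a$.

Next, consider the quadratic variation of \eqref{y}. For $s\le t_0$ we have $\Pi(\omega\Gamma)=0$, so these times contribute at most $C\sqrt{t_0}=Ca/N$. For $s\ge t_0$, put $b(x)=\sigma^2(V(Nx))$ and $\rho_N(x)=\rho(Nx)$, so that $\tilde\sigma^2\le Cb$. By \eqref{per} and the Cauchy--Schwarz inequality, $\|\Pi(\rho_N\Gamma)\|^2\le\int\rho_N\Gamma^2$. Also $\Pi(\omega\Gamma)$ is a multiple of $\Pi(\rho_N\Gamma)$ with a factor in $[0,1]$. Using \eqref{per} and \eqref{om},
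$$
\int_\bT b\,\big(\Pi(\omega\Gamma)\big)^2\le\av b\int_\bT\rho_N\Gamma^2\le C\int_\bT b\,\Gamma^2 .
$$
So the times $s\ge t_0$ contribute at most $C\int_0^\infty\int_\bT b\,\Gamma_s^2\,ds$. Expand $\Gamma_s$ in complex exponentials and split it at the frequency $N/a$. Since $b$ is bounded, the high frequencies contribute at most $Ca/N$. The Fourier coefficients of $b$ are bounded by $Ca$ and vanish outside $N\bZ$. Hence the low frequencies contribute at most
$$
Ca\sum_{n<|k|\le N/a}\ \sum_{l\in k+N\bZ}\frac1{k^2+l^2}\le Ca\sum_{n<|k|\le N/a}\frac1{N|k|}\le\frac{Ca|\ln a|}N .
$$
Proposition \ref{prop:sup} now gives $\EQ\sup|\omega X+y|\le C\sqrt a\,N^{-1/4}=o(\delta)$. By \eqref{c1}, $\bQ(\theta>T)\to1$.

We now estimate the contributions of the five terms in \eqref{h} to $\cH(\bQ)$, using \eqref{per} and \eqref{prof}--\eqref{Xk}.
\begin{itemize}
\item The terms $v_t$ and $\omega_tX$ act for time $t_0$, and $\|X\|\le C$ for $t<\theta$. They give at most $C/(at_0)=CN^2a^{-3}\le CL$.
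\item The term $v_{xx}$ gives at most $CN^4a^{-3}=CL$ after time $t_0$. Before that, $\sigma^2(v)\ge ca\sigma^2(V(N\cdot))$, so it gives at most $Ct_0L/a\le CL$.
\item Since $\|\partial_x^jX\|\le N^j\|X\|$, the term $(\omega X)_{xx}$ gives at most
$$
Ca^{-1}(N/a)^4\,\EQ\int_0^T\|X\|^2dt\le Ca^{-1}\eps^{-1}a^3/N\le CL .
$$
\item The term $\omega\opr MX$ gives at most $Ca^{-1}\sum_km_k^2\,(a/m_k)\le CL$.
\end{itemize}
Thus $\cH(\bQ)\le CL$. By \eqref{c3} and \eqref{Xk},
$$
\EQ(\xi\one_{\theta>T})\le C\eps\sum_k\lambda_k^{1-\gamma}+CN^{-2\gamma}\le C'\eps .
$$
So $\bQ(\xi\le2C'\eps)\ge1/3$ for small $\eps$, and \eqref{ent} with $\Xi=0$ gives $-\ln\bP(\xi\le2C'\eps)\le CL$. Since $L\sim\eps^{-3/4-1/(2\gamma)}$, this is the required bound.

{\em Upper bound on the probability.} Now put
$$
\bQ=\bP(\,\cdot\,|\,\xi\le\eps),\qquad L=\max\big(-\ln\bP(\xi\le\eps),\ \eps^{-3/4}\big),\qquad\Delta=1/L .
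$$
Then $d\bQ/d\bP\le e^L$ and $\cH(\bQ)\le L$. We first show that, under $\bQ$, the noise is weak for at least half of the time. For $t\le T-\Delta$, consider the event
$$
E_t=\big\{\cV_{u(t)}(\Delta)\ge K^4\eps,\ \ |(u(t+\Delta),\varphi_0)|\le K\sqrt\eps\big\}\in\mathcal F_{t+\Delta}.
$$
By the Markov property and \eqref{s3}, $\bP(E_t|\mathcal F_t)\le C(K^{-1}+\Delta^{1/6})\le K^{-1/2}$ if $K$ is large and $\eps$ is small. For $s\in[0,\Delta)$, let $\mathcal N_s$ be the number of $j\ge0$ such that $s+j\Delta\le T-\Delta$ and $E_{s+j\Delta}$ occurs. Successive conditioning gives $\bE K^{\mathcal N_s/2}\le2^{TL}$. By Jensen's inequality, $\frac12\ln K\cdot\EQ\mathcal N_s\le(1+T)L$. Integrating over $s$,
$$
\int_0^{T-\Delta}\bQ(E_t)\,dt\le\frac{2(1+T)}{\ln K}.
$$
In addition, $\xi\le\eps$ implies that $|(u(t),\varphi_0)|>K\sqrt\eps$ on a set of times of measure at most $K^{-2}$. We can therefore fix $K$, independent of $\eps$, such that
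\begin{equation}\label{weak}
\int_0^{T-\Delta}\bQ\big(\cV_{u(t)}(\Delta)<K^4\eps\big)\,dt\ge\frac T2 .
\end{equation}

Let $h$ be the drift of $\bQ$, and put $U(t)=\opr G_{\sqrt\eps}\,u(t)$. By \eqref{ctrl} and boundedness of $\sigma(u)$, for $k\ne0$,
$$
\EQ\int_0^Tu_k^2\,dt\le\frac2{k^4}\,\EQ\int_0^T(\sigma(u)h,\varphi_k)^2dt+\frac C{k^2}.
$$
Consequently,
\begin{equation}\label{reg}
\begin{split}
\EQ\int_0^T\big(\|u-U\|^2+\eps\|U_{xx}\|^2\big)dt&\le C\sum_k\min(1,\eps k^4)\,\EQ\int_0^Tu_k^2\,dt\\
&\le C(\eps L+\eps^{1/4})\le C\eps L .
\end{split}
\end{equation}
By \eqref{weak}, \eqref{reg}, $\xi\le\eps$, and Markov's inequality, there are a time $t$ and a sample path for which
$$
\cV_{u(t)}(\Delta)\le C\eps,\qquad\|u(t)-U(t)\|^2\le C\eps L,\qquad\|U_{xx}(t)\|^2\le CL,\qquad\|U(t)\|_{-\gamma}^2\le C\eps .
$$
The first inequality provides an $s\le\Delta\le\sqrt\eps$ with $\|\sigma(\opr G_su(t))\|^2\le C\eps L$. Comparing Fourier coefficients, $\|\opr G_su(t)-U(t)\|\le\|u(t)-U(t)\|$. Hence $\|\sigma(U(t))\|^2\le C\eps L$. Since $U(t)$ takes values in $\bar J$, Proposition \ref{prop:interp} gives
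$$
1\le C\big(\eps L+\ell^{-\gamma}\sqrt\eps+\ell\,\eps^{3/4}L\big).
$$
Choose $\ell$ to be a multiple of $\eps^{1/(2\gamma)}$ so large that the middle term contributes at most $1/2$. Because $\gamma>2$, we obtain $L\ge c\,\eps^{-3/4-1/(2\gamma)}$. For small $\eps$ this exceeds $\eps^{-3/4}$, so $L=-\ln\bP(\xi\le\eps)$.
\end{proof}

\section{Further Directions}

\subsection{Equations with a reaction term}

\begin{proposition}
Let $b$ be a Lipschitz function with $|b|\le C|\sigma|$. Theorems \ref{th:main} and \ref{th:zeros} remain true for the equation $u_t=u_{xx}+b(u)+\sigma(u)\dot W$, $u(0)=0$.
\end{proposition}

\begin{proof}
The law of the new solution is the law of $u$ under the measure $\bQ$ with bounded drift $b(u)/\sigma(u)$, where $0/0=0$. The density of $\bQ$ has all positive and negative moments. By H\"older's inequality, $\bQ(A)\le C_q\bP(A)^q$ and $\bP(A)\le C_q\bQ(A)^q$ for every event $A$ and every $q\in(0,1)$. Take $A=\{\xi\le\eps\}$, and let $\eps\to0$ and then $q\to1$.
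\end{proof}

In particular, for $\gamma>2$ the rate $\frac34+\frac1{2\gamma}$ holds for the stochastic Allen--Cahn equation
$$
u_t=u_{xx}+u-u^3+(1-u^2)\dot W,\quad u(0)=0 .
$$
Its solution stays in $[-1,1]$, so both coefficients can be set to zero outside this interval.

\subsection{Questions that remain open}
For $\gamma=2$ and $\sigma_*<\sigma_0$, the cost of the oscillations and the gain from them have the same order. We expect a constant given by a non-convex variational problem, but we have not proved that a constant exists. Existence of a constant in Theorem \ref{th:zeros} is also open. Finally, if $\gamma>2$, $\sigma_*=0$, and $J$ is unbounded, then we only know that $\ln\bP(\xi\le\eps)=o(\eps^{-1})$.

\section{Summary}

For the stochastic heat equation \eqref{SHE} with a Lipschitz coefficient and $\sigma(0)\ne0$, freezing the coefficient at the center of the ball gives the correct logarithmic asymptotic in $L_2((0,T);H^{-\gamma})$ for all $-1/2<\gamma<2$. For $\gamma>2$, it does so if and only if $\sigma^2$ agrees at $0$ with its convex envelope on $J$. Otherwise the value of the envelope replaces $\sigma^2(0)$ in the coefficient of $\eps^{-1}$. If $\gamma>2$ and $\sigma$ vanishes on both sides of $0$, then the small ball rate is $\frac34+\frac1{2\gamma}$, which is below the rate $1$ of a finite-dimensional Brownian motion.

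\begin{thebibliography}{99}

\bibitem{AJM}
S.~Athreya, M.~Joseph, and C.~Mueller.
\newblock Small ball probabilities and a support theorem for the stochastic heat equation.
\newblock {\em Ann. Probab.}, 49(5):2548--2572, 2021.

\bibitem{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\newblock {\em Regular variation}.
\newblock Cambridge University Press, Cambridge, 1987.

\bibitem{Bis}
J.-M. Bismut.
\newblock Conjugate convex functions in optimal stochastic control.
\newblock {\em J. Math. Anal. Appl.}, 44:384--404, 1973.

\bibitem{BD}
M.~Bou\'e and P.~Dupuis.
\newblock A variational representation for certain functionals of {B}rownian motion.
\newblock {\em Ann. Probab.}, 26(4):1641--1659, 1998.

\bibitem{Chen}
J.~Chen.
\newblock Small ball probabilities for the stochastic heat equation on compact manifolds.
\newblock arXiv:2601.20794, 2026.

\bibitem{Dac}
B.~Dacorogna.
\newblock {\em Direct methods in the calculus of variations}.
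\newblock Springer, New York, second edition, 2008.

\bibitem{DP}
C.~Donati-Martin and \'E.~Pardoux.
\newblock White noise driven {SPDE}s with reflection.
\newblock {\em Probab. Theory Related Fields}, 95:1--24, 1993.

\bibitem{Fol}
H.~F\"ollmer.
\newblock An entropy approach to the time reversal of diffusion processes.
\newblock In {\em Stochastic differential systems}, volume~69 of {\em Lecture Notes in Control and Inform. Sci.}, pages 156--163. Springer, Berlin, 1985.

\bibitem{FJK}
M.~Foondun, M.~Joseph, and K.~Kim.
\newblock Small ball probability estimates for the {H}\"older semi-norm of the stochastic heat equation.
\newblock arXiv:2108.00881, 2021.

\bibitem{GG}
M.~Giaquinta and E.~Giusti.
\newblock On the regularity of the minima of variational integrals.
\newblock {\em Acta Math.}, 148:31--46, 1982.

\bibitem{HL}
J.~Hu and C.~Y. Lee.
\newblock Sharp regularity and small ball probabilities for the stochastic heat equation on bounded domains.
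\newblock arXiv:2609.08718, 2026.

\bibitem{KKM}
D.~Khoshnevisan, K.~Kim, and C.~Mueller.
\newblock Small-ball constants, and exceptional flat points of {SPDE}s.
\newblock arXiv:2312.05789, 2023.

\bibitem{KO}
R.~V. Kohn and F.~Otto.
\newblock Upper bounds on coarsening rates.
\newblock {\em Comm. Math. Phys.}, 229:375--395, 2002.

\bibitem{LS}
W.~V. Li and Q.-M. Shao.
\newblock Gaussian processes: inequalities, small ball probabilities and applications.
\newblock In {\em Stochastic processes: theory and methods}, volume~19 of {\em Handbook of Statist.}, pages 533--597. North-Holland, Amsterdam, 2001.

\bibitem{Lot}
S.~V. Lototsky.
\newblock Small ball probabilities for the infinite-dimensional {O}rnstein--{U}hlenbeck process in {S}obolev spaces.
\newblock arXiv:1603.08279, 2016.

\bibitem{MM}
L.~Modica and S.~Mortola.
\newblock Un esempio di {$\Gamma^-$}-convergenza.
\newblock {\em Boll. Un. Mat. Ital. B (5)}, 14:285--299, 1977.

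\bibitem{Mul}
S.~M\"uller.
\newblock Singular perturbations as a selection criterion for periodic minimizing sequences.
\newblock {\em Calc. Var. Partial Differential Equations}, 1:169--204, 1993.

\bibitem{NP}
A.~Nazarov and Yu.~Petrova.
\newblock {$L_2$}-small ball asymptotics for {G}aussian random functions: a survey.
\newblock {\em Probab. Surv.}, 20:608--663, 2023.

\bibitem{Shiga}
T.~Shiga.
\newblock Two contrasting properties of solutions for one-dimensional stochastic partial differential equations.
\newblock {\em Canad. J. Math.}, 46(2):415--437, 1994.

\bibitem{Walsh}
J.~B. Walsh.
\newblock An introduction to stochastic partial differential equations.
\newblock In {\em \'Ecole d'\'et\'e de probabilit\'es de Saint-Flour XIV}, volume 1180 of {\em Lecture Notes in Math.}, pages 265--439. Springer, Berlin, 1986.

\end{thebibliography}

\end{document}
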